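# RMSProp and Adam Can Need Doubly Exponential Time for Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani, Sun and Babanezhad (2026) show that, under non-uniform smoothness and gradient domination, constant step-size RMSProp and Adam share the linear rate of sign GD. They conjecture that RMSProp and Adam also converge linearly for softmax policy gradient. We determine how far this picture extends. The conjecture holds, with every step-size, for all bandits and all two-action episodic Markov decision processes (MDPs). The agreement with sign GD fails by a full exponential. We construct a deterministic $N$-state MDP on which sign GD reaches constant accuracy in $O(N2^N)$ iterations, while RMSProp and Adam, with exact gradients, need $2^{2^{N-\log^*N-O(1)}}$. Our upper bound is $2^{2^{N+O(1)}}$, so the top exponent is tight up to an iterated logarithm. The doubly exponential regime begins at step-sizes of order $1/N$.

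## 1 Introduction

Several recent works explain Adam (Kingma & Ba, 2015) through its resemblance to sign gradient descent (Balles & Hennig, 2018; Kunstner et al., 2023). Vaswani et al. (2026) make this comparison quantitative. They study objectives with infimum zero that satisfy non-uniform smoothness (NS) and a non-uniform Łojasiewicz (NL) condition:

$$\|\nabla^2 f(\theta)\|_{\infty\to1}\le H_0+H_1f(\theta),\qquad \|\nabla f(\theta)\|_1\ge\mu(\theta)f(\theta)^\tau .$$

For $H_0=0$ and constant $\mu$, their rates for sign GD, RMSProp and Adam are all linear. AdaGrad and AMSGrad can be sub-linear.

One of their main examples, softmax policy gradient, has $H_0=0$ and $\tau=1$, but its $\mu(\theta)$ can be arbitrarily small. They prove a linear rate for steepest descent on bandits and note that both conditions extend to MDPs. In their Sec. 5.3, they conjecture a linear rate for RMSProp and Adam on the softmax policy gradient objective.

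We show that the obstacle is Adam's memory. Its denominator shrinks by at most a factor $\sqrt{\beta_2}$ per iteration, so a coordinate whose gradient decays at nearly this rate barely moves. In an MDP, the gradient at a state is proportional to the probability of reaching it. Upstream states can drive this probability down at a rate doubly exponentially close to the critical one.

**Contribution 1:** In Sec. 5.1, we prove the conjecture for bandits. The result holds for every step-size and all $\beta_1<\sqrt{\beta_2}$.

**Contribution 2:** In Sec. 5.2, we prove linear convergence on every two-action MDP of horizon $N$, without an exploratory start distribution. With step-size $\eta$, the bound carries a factor $\exp(O(N+2^{N-\Omega(1/\eta)}))$. For sign GD, the corresponding factor is $2^N$ (Sec. 4).

**Contribution 3:** In Sec. 6, we prove our main result: the doubly exponential factor is necessary. For fixed hyper-parameters, a single $N$-state MDP separates three families of methods.

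| Method | Iterations to reach sub-optimality $1/8$ |
|---|---|
| Sign GD | $O(N2^N)$ |
| RMSProp, Adam | between $2^{2^{N-\log^*N-O(1)}}$ and $2^{2^{N+O(1)}}$ |
| AdaGrad, AMSGrad | at least $\mathrm{tow}(N-O(1))$ |

Here $\mathrm{tow}(0)=1$, $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and $\log^*N$ is the least $j$ with $\mathrm{tow}(j)\ge N$. The closest earlier lower bound, by Li et al. (2021), concerns GD with small steps and does not apply to scale-invariant methods. App. A gives a detailed comparison.

## 2 Problem Formulation

We minimize $f(\theta)=J^*-J(\theta)$, where $J(\theta)$ is the expected return of the policy $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ and $J^*$ is the optimal return. All methods start from $\theta_1=0$ and use exact gradients.

**Assumption 1.** The MDP has finitely many states, all reachable, arranged in layers $1,\dots,N$. Layer 1 contains only the start state. Each state has two actions, $0$ and $1$, which lead (possibly at random) to the next layer or end the episode. Rewards are non-negative and sum to at most 1 on every trajectory.

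Let $V,Q$ be the value functions of $\pi_\theta$, and let $d(s)$ be the probability that it visits $s$. Define the logit $z(s)=\theta(s,1)-\theta(s,0)$, and write $\pi(s)=\pi_\theta(1|s)$ and $A(s)=Q(s,1)-Q(s,0)$. The policy gradient formula gives

$$g(s):=\frac{\partial J}{\partial\theta(s,1)}=-\frac{\partial J}{\partial\theta(s,0)}=d(s)\,\pi(s)(1-\pi(s))\,A(s).\tag{1}$$

A subscript $t$ means evaluation at $\theta_t$. With $g_t=-\nabla f(\theta_t)$, Adam is the coordinate-wise update

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \theta_{t+1}=\theta_t+\eta\frac{m_t}{\sqrt{v_t}},$$

where $v_0=0$, $m_0\in\{0,g_1\}$ and $0/0=0$. RMSProp is the case $\beta_1=0$. As in the analysis of Vaswani et al. (2026), no constant is added to the denominator. Our results also cover the bias-corrected update with $m_0=0$.

**Assumption 2.** $0\le\beta_1<\sqrt{\beta_2}<1$.

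This assumption holds throughout. For $\beta_2\in(0,1)$, it is weaker than their condition $\beta_1\le\beta_2$.

### 2.1 Examples

Our objectives satisfy NS and NL in the same form as the bandit objective.

**Proposition 1.** Under Assumption 1, $f$ satisfies NS with $H_0=0$ and $H_1=5N^2$. It satisfies NL with $\tau=1$ and $\mu(\theta)=\min_s d(s)\pi_\theta(a^*(s)|s)$, where $a^*$ is an optimal deterministic policy.

The lower bound uses the following instance.

**The chain $\mathcal C_N$.** The states are $1,\dots,N$, with $N\ge2$. At state $h$, action 0 ends the episode with reward

$$R_h=\frac{3(N-h)}{4(N-h)+1}.$$

For $h<N$, action 1 moves to $h+1$ with no reward. At state $N$, it ends the episode with reward 1.

The optimal policy always plays action 1, and $Q^*(h,1)-Q^*(h,0)>1/4$ at every state. Call $\theta$ *trapped* if $\pi(h)\le1/2$ for all $h<N$. The initial point is trapped, and every trapped point satisfies

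$$f(\theta)\ge(1-\pi(1))(1-R_1)>1/8 .$$

## 3 Properties of the Adam Update

Let $x_t$ be either a coordinate of $\theta_t$ or a logit $z_t(s)$. In this section, $g_t$ is the corresponding coordinate of $-\nabla f(\theta_t)$, or $g_t(s)$ in the case of a logit. We view Adam as AdaGrad on exponentially re-weighted gradients (cf. Zou et al., 2019). Define

$$\lambda=\tfrac12\ln\tfrac1{\beta_2},\qquad G_t=e^{\lambda(t-1)}g_t,\qquad W_t=\sum_{r\le t}G_r^2,\qquad q_t=\frac{G_t}{\sqrt{W_t}}\in[-1,1],$$

$$\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad\alpha=\eta(1-\beta_1),\qquad B=\frac{2\eta}{(1-\rho)\sqrt{1-\beta_2}}.$$

Superscripts $\pm$ denote positive and negative parts.

**Lemma 1.**

(a) $|x_{t+1}-x_t|\le B$. If $g_1,\dots,g_t\le0$, then $x_{t+1}\le x_t-\alpha|q_t|$.

(b) $\sum_{r\le t}(\alpha q_r^+-Bq_r^-)\le x_{t+1}\le\sum_{r\le t}(Bq_r^+-\alpha q_r^-)$.

(c) If $W_t>0$ and $w$ is the first non-zero $W_r$, then
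$$\sum_{r\le t}|q_r|\le\sqrt{t\,(1+\ln(W_t/w))}.$$
The same bound holds for $\sum_{r\le t}q_r^+$, with $W_t$ and $w$ computed from the sequence $G_r^+$.

(d) If $G_{t_0}\ne0$ and $|G_r|\le M|G_{r-1}|$ for $t_0<r\le t$, then
$$\ln(W_t/W_{t_0})\le\big(1+\ln(1+M^2)\big)\sum_{t_0<r\le t}|q_r|.$$

## 4 Convergence of Sign GD

By (1), sign GD updates $z_{t+1}(s)=z_t(s)+2\eta\,\mathrm{sign}(A_t(s))$. The visitation probabilities play no role, which gives the following baseline.

**Theorem 1.** Under Assumption 1, for every $\eta>0$ and $\epsilon\in(0,1)$, sign GD has $f(\theta_t)\le\epsilon$ for all

$$t\ge2^N\Big(2+\frac{\ln(3^N/\epsilon)}{2\eta}\Big).$$

**Proof Sketch:** Once the next layer is accurate, every state with a significant action gap moves in the right direction. Undoing its earlier movement at most doubles the elapsed time. See App. D.2.

## 5 Convergence of RMSProp & Adam

### 5.1 Bandits

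A $K$-armed bandit has rewards $R\in[0,1]^K$ and objective $f(\theta)=\max_iR(i)-\langle\pi_\theta,R\rangle$.

**Theorem 2.** For every bandit and every $\eta>0$, RMSProp and Adam satisfy $f(\theta_t)\le Ce^{-ct}$. The constants $C,c>0$ depend on the bandit and the hyper-parameters.

**Proof Sketch:** If $W_t$ grew sub-exponentially for the best arm, an induction over the arms would show that all coordinates are $o(t)$. The factor $e^{\lambda t}$ would then force exponential growth, a contradiction. So the best arm's coordinate grows linearly. A second induction bounds the sub-optimal coordinates from above. See App. D.1.

### 5.2 Markov Decision Processes

Let $\Lambda\ge1$ be such that, for every state $s$:

- $d_1(s)\ge e^{-\Lambda}$;
- the first non-zero term of $(g_t(s))_{t\ge1}$, if there is one, has magnitude at least $e^{-\Lambda}$.

Such a $\Lambda$ always exists. If $\nabla f(0)$ has no zero coordinate, we can take $\Lambda=\max_s\ln(1/|g_1(s)|)$. For $\mathcal C_N$, this gives $\Lambda=O(N)$ (App. B).

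**Theorem 3.** Fix $\beta_1,\beta_2$ and any $\bar\eta>0$. There are constants $C,c>0$ such that, under Assumption 1, for every $\eta\in(0,\bar\eta]$ and $\epsilon\in(0,1)$, RMSProp and Adam have $f(\theta_t)\le\epsilon$ for all

$$t\ge\frac1\eta\,\exp\!\Big(C\big(N+2^{N-c/\eta}\big)\Big)\Big(\Lambda+\ln\frac1\epsilon\Big).$$

**Proof Sketch:** A forward pass bounds the exponential growth rate of $\max_{t\le T}e^{\lambda(t-1)}d_t(s)$ from below. A state can only turn away from its successor while its own gradient is large enough, and that gradient is controlled by the successor's visitation probability. The resulting bound stays of constant order for $\Theta(1/\eta)$ layers and is then squared at each layer. A backward pass, as for sign GD, converts these growth rates into convergence times. See App. D.3.

## 6 Inefficiency of RMSProp & Adam

We now show that the repeated squaring in Theorem 3 actually occurs.

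**Theorem 4.** There is a constant $C$, depending only on $\beta_1$ and $\beta_2$, with the following property. Let $\eta>0$ and suppose that

$$\ell:=N-\log^*N-C(1+1/\eta)\ge0 .$$

Then, on $\mathcal C_N$, RMSProp and Adam have $f(\theta_t)>1/8$ for all $t\le2^{2^{\ell}}$.

**Proof Sketch:** While the iterates are trapped, all but the last twelve states move towards stopping. Up to constant factors, the re-weighted gradient at such a state $h$, relative to its initial value, is

$$u_h(t)=e^{\lambda(t-1)}\prod_{i\le h}2\pi_t(i).\tag{2}$$

Escape requires $\sum_{t\ge2}u_{N-12}(t)$ to exceed a constant. Choose a state $n$ about $\log^*N+O(1+1/\eta)$ steps from the end. There are two cases.

*Case 1: $u_n$ exceeds 1.* At the first such time $t$, all of $u_0,\dots,u_n$ are at their running maxima. Let $L_h=\sum_{r<t}u_h(r)^2/u_h(t)^2$, the effective memory length of state $h$. We show that $L_h\ge L_{h-1}(1+\kappa\sqrt{L_h})$ with $\kappa\asymp\min\{1,\eta\}$. Hence $L_n$ is doubly exponential, and $t\ge L_n$.

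*Case 2: $u_n$ stays at most 1.* Beyond $n$, each state reduces $\sum_tu_h(t)$ to a polylogarithm of its previous value. About $\log^*N$ states then absorb a doubly exponential number of iterations.

The full proof is in App. E.

AdaGrad (Duchi et al., 2011) and AMSGrad (Reddi et al., 2018) correspond to $\lambda=0$. For them, Case 2 applies from the start of the chain.

**Corollary 1.** On $\mathcal C_N$, AdaGrad and AMSGrad have $f(\theta_t)>1/8$ for all $t\le\mathrm{tow}(j)$, for every integer $0\le j\le N-C(1+1/\eta)$. Here $C$ depends at most on $\beta_1$ and $\beta_2$.

### 6.1 Implications

Let $T_N$ be the first iteration at which RMSProp or Adam has $f\le1/8$ on $\mathcal C_N$.

*Implication 1:* For fixed hyper-parameters, Theorems 3 and 4 give

$$N-\log^*N-O(1)\le\log_2\log_2T_N\le N+O(1).$$

Sign GD needs only $O(N2^N)$ iterations. So the agreement between these methods does not extend from constant $\mu$ to the non-uniform $\mu(\theta)$ of policy gradient.

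*Implication 2:* The critical step-size has order $1/N$. Let $\eta=a/N$ for a constant $a$. If $a$ is small enough, then $T_N\le e^{O(N)}$. If $a$ is large enough, then $T_N\ge2^{2^{N/2-o(N)}}$. Changing the step-size by a constant factor can therefore cost a full exponential.

*Implication 3:* For any fixed discount factor $\gamma\in(0,1)$, the separation becomes polynomial versus exponential in $1/\epsilon$. Multiply the rewards at state $h$ by $\gamma^{N-h}$. The discounted objective is then $\gamma^{N-1}f$, so the iterates of sign GD, RMSProp and Adam do not change. Set $\epsilon=\gamma^{N-1}/8$ and $p=1/\log_2(1/\gamma)$. On this MDP with $O(\ln(1/\epsilon))$ states, sign GD reaches accuracy $\epsilon$ in $O(\epsilon^{-p}\ln(1/\epsilon))$ iterations. RMSProp and Adam with fixed hyper-parameters need $\exp(\epsilon^{-p+o(1)})$.

## 7 Conclusion

RMSProp and Adam converge linearly for softmax policy gradient on bandits and two-action episodic MDPs. With a fixed step-size, however, they can first stall for a time doubly exponential in the horizon, which sign GD never does on these MDPs. The cause is the second-moment average, since the effect appears without noise or momentum.

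Our lower bound relies on a fixed start state, and we do not treat decaying step-sizes or a positive constant in the denominator. Extending Theorem 3 to more than two actions remains open.

# Appendix

## A Related Work

- **Softmax policy gradient.** Agarwal et al. (2021) and Mei et al. (2020) prove convergence of GD from exploratory start distributions. Klein et al. (2023) treat finite horizons and use backward induction. Chains with exponentially small gradients appear in Kakade & Langford (2002), Agarwal et al. (2021) and Bhandari & Russo (2019). Small gradients alone do not slow down a scale-invariant method.

  Li et al. (2021) prove a lower bound of $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ for GD with small steps, even from a uniform start distribution. We borrow their idea of misleading each state until its successors are learned. Their blow-up comes from GD's recovery times and travels backwards along the chain. Ours comes from Adam's memory and travels forwards.

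- **RMSProp and Adam.** The counterexamples of Reddi et al. (2018) use changing or stochastic losses, whereas our objective is fixed and Adam eventually converges on it. The weighted AdaGrad viewpoint appears in Zou et al. (2019). Bai et al. (2026) use the growth factor $1/\sqrt{\beta_2}$ of the effective step-size to prove linear convergence on degenerate polynomials. Here the same factor acts as a speed limit.

**Other work:** The NL inequality in Proposition 1 adapts that of Mei et al. (2020). Lemma 1(c) is a standard AdaGrad estimate (e.g., Ward et al., 2019). Zhang et al. (2024) use a lower bound on the initial gradient coordinates that plays the role of $\Lambda$.

## B Examples

**Proof of Proposition 1.** The performance difference identity (Kakade & Langford, 2002) states that

$$J(\pi')-J(\pi)=\mathbb E_{\pi'}\sum_h\big[Q^\pi(s_h,a_h)-V^\pi(s_h)\big].$$

Taking $\pi=a^*$ and $\pi'=\pi_\theta$ writes $f$ as a fixed non-negative combination of trajectory probabilities. In directions of unit $\ell_\infty$ norm, the first and second derivatives of $\ln\pi_\theta(a|s)$ are bounded by 2 and 1. So each trajectory probability $P$ satisfies $\|\nabla^2P\|_{\infty\to1}\le(4N^2+N)P$, which gives NS.

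Exchanging the two policies and using (1) gives

$$f\le\sum_s\big(1-\pi_\theta(a^*(s)|s)\big)|A(s)|\le\frac1{\mu(\theta)}\sum_s|g(s)|,$$

which implies NL. ∎

**Lemma 2.** On $\mathcal C_N$, $g_1(h)<0$ for all $h<N$. There is an absolute constant $C_0\ge1$ such that, at every trapped $\theta$,

$$\frac{|g(h)|}{|g_1(h)|}\le C_0\prod_{i\le h}2\pi(i)\quad(h<N),\qquad \frac{g(h)}{g_1(h)}\ge\frac1{C_0}\prod_{i\le h}2\pi(i)\quad(h\le N-12).$$

**Proof.** Let $\Gamma_h=-A(h)$. For $h<N$, put $k=N-h$ and

$$\Delta_h=R_h-R_{h+1}=\frac3{(4k+1)(4k-3)}\in\Big[\frac3{16k^2},\frac3{5k^2}\Big].$$

We have $\Gamma_N=-1$ and $\Gamma_h=\Delta_h+\pi(h+1)\Gamma_{h+1}$. Therefore

$$\Gamma_h=\sum_{j=0}^{k-1}\Delta_{h+j}\prod_{i=h+1}^{h+j}\pi(i)-\prod_{i=h+1}^N\pi(i).$$

Since $k/(k-j)\le j+1$, we have $\Delta_{h+j}\le4(j+1)^2\Delta_h$. At a trapped point, the sum thus lies between $\Delta_h$ and $4\Delta_h\sum_{j\ge0}(j+1)^22^{-j}$.

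The last product is at most $2^{1-k}$. This is $O(\Delta_h)$ for all $k$, and at most $\Delta_h/2$ for $k\ge12$. So $|\Gamma_h|=O(\Delta_h)$ for $h<N$, and $\Gamma_h\ge\Delta_h/2$ for $h\le N-12$.

At $\theta=0$, we have $\Gamma_{N-1}=1/10=\Delta_{N-1}/6$, and the recursion gives $\Gamma_h\ge\Delta_h$ for $h<N-1$. The claims now follow from

$$g(h)=-\Gamma_h(1-\pi(h))\prod_{i\le h}\pi(i)$$

and $1-\pi(h)\in[1/2,1]$. ∎

The same computation gives $|g_1(h)|=\Omega(2^{-N}N^{-2})$ for all $h\le N$, so $\Lambda=O(N)$.

## C Properties of the Adam Update

**Proof of Lemma 1.** For $m_0=0$,

$$v_t=(1-\beta_2)e^{-2\lambda(t-1)}W_t,\qquad m_t=(1-\beta_1)e^{-\lambda(t-1)}\sum_{r\le t}\rho^{t-r}G_r.$$

Taking $m_0=g_1$ divides the coefficient of $G_1$ by $1-\beta_1$. Bias correction multiplies the step by $\sqrt{1-\beta_2^t}/(1-\beta_1^t)$. By (1), a logit moves twice as far as a coordinate. Using $W_r\le W_t$, in every case we obtain

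$$x_{t+1}-x_t=\sum_{r\le t}k_{t,r}q_r,\qquad k_{t,t}\ge\alpha,\qquad0\le k_{t,r}\le B(1-\rho)\rho^{t-r}.$$

This proves (a). Summing over time gives each $q_r$ a total coefficient in $[\alpha,B]$, which proves (b).

If $W_{r-1}>0$, set $\omega_r=\ln(W_r/W_{r-1})$. Then

$$\frac{\omega_r}{1+\omega_r}\le q_r^2=1-e^{-\omega_r}\le\omega_r.$$

The upper bound and Cauchy–Schwarz give (c), for any real sequence $(G_r)$. Replacing that sequence by $(G_r^+)$ can only increase each $q_r^+$, which gives the second claim of (c). The lower bound gives (d), because $q_r^2\le|q_r|$ and $\omega_r\le\ln(1+M^2)$. ∎

## D Convergence Proofs

### D.1 Proof of Theorem 2

Assume that some arm is sub-optimal, since otherwise $f\equiv0$. Let $\Delta>0$ be the smallest gap of a sub-optimal arm. By symmetry, all optimal arms have equal coordinates. Call one of them $*$. We have

$$g(i)=\pi(i)\sum_j\pi(j)\big(R(i)-R(j)\big),\qquad g(*)=\pi(*)f>0 .$$

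Hence $\theta_t(*)\ge0$. A sub-optimal arm $i$ has $\pi(i)\le f/\Delta$, so along the iterates

$$g(i)^+\le\frac{g(*)}\Delta\sum_{j:R(j)<R(i)}e^{\theta(j)},\qquad|g(i)|\le\frac{g(*)}{\Delta\,\pi(*)}.\tag{3}$$

*Step 1: $\liminf_T T^{-1}\ln W_T(*)>0$.* Suppose instead that $\ln W_T(*)=o(T)$ along a subsequence. The following estimates hold along that subsequence, uniformly over $t\le T$.

By Lemma 1(b,c), $\theta_t(*)\le o(T)$. Consider the sub-optimal arms in increasing order of reward. If all arms worse than $i$ have $\theta_t(j)\le o(T)$, then (3) gives $G_t(i)^+\le e^{o(T)}$. Lemma 1(b,c) then gives $\theta_t(i)\le o(T)$, because the constant $w$ does not depend on $T$. (An arm whose gradient has never been positive has $\theta_t(i)\le0$.)

It follows that $\pi_t(*)\ge e^{-o(T)}$. The second bound in (3) gives $|G_t(i)|\le e^{o(T)}$, and hence $|\theta_t(i)|\le o(T)$ for all arms. For any sub-optimal $i$, we obtain $g_T(*)\ge\Delta\pi_T(*)\pi_T(i)\ge e^{-o(T)}$. Thus $\ln W_T(*)\ge2\lambda T-o(T)$, a contradiction.

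*Step 2: the rate.* In one iteration, every probability changes by a factor of at most $e^{2B}$, and so does $f$. Therefore $G_t(*)\le e^{\lambda+4B}G_{t-1}(*)$. By Step 1 and Lemma 1(b,d), there is a $c>0$ with $\theta_t(*)\ge ct$ for all large $t$.

Again take the sub-optimal arms in increasing order of reward. If the coordinates of all arms worse than $i$ are bounded above, then for large $t$,

$$g_t(i)\le\pi_t(i)\pi_t(*)\Big(-\Delta+\sum_{j:R(j)<R(i)}e^{\theta_t(j)-\theta_t(*)}\Big)<0 .$$

By Lemma 1(b), $\theta_t(i)$ is bounded above as well. Summing over the sub-optimal arms gives $f(\theta_t)\le\sum_ie^{\theta_t(i)-\theta_t(*)}\le Ce^{-ct}$. ∎

### D.2 Backward Induction and Proof of Theorem 1

Let $\epsilon_h=3^{1-h}\epsilon$. Call $T_h$ *valid* if $V^*(s)-V_t(s)\le\epsilon_h$ for all $t\ge T_h$ and all $s$ in layer $h$. Every $T_{N+1}\ge1$ is valid, and we seek a valid $T_1$.

Suppose that $t_0=T_{h+1}$ is valid. Write $\epsilon'=\epsilon_{h+1}$, fix $s$ in layer $h$, and relabel its actions so that $A^*:=Q^*(s,1)-Q^*(s,0)\ge0$. For $t\ge t_0$, we have $0\le Q^*(s,a)-Q_t(s,a)\le\epsilon'$. Hence

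$$V^*(s)-V_t(s)\le\epsilon'+A^*(1-\pi_t(s)).$$

If $A^*\le2\epsilon'$, the required bound already holds at $s$. Otherwise,

$$\epsilon'\le A^*/2\le A_t(s)\le3A^*/2\qquad(t\ge t_0),\tag{4}$$

and the bound holds whenever $t\ge t_0$ and $z_t(s)\ge\ln(1/\epsilon')$.

For sign GD, (4) gives $z_t(s)\ge2\eta(t-2t_0)$ for $t\ge t_0$. With $L=\lceil\ln(3^N/\epsilon)/(2\eta)\rceil$, the time $T_h=2T_{h+1}+L$ is therefore valid. Starting from $T_{N+1}=1$ gives $T_1\le2^N(1+L)$. ∎

### D.3 Proof of Theorem 3

In this proof, $C$ denotes constants that depend only on $\beta_1,\beta_2,\bar\eta$.

*Forward pass.* Fix $T\ge1$. For $s$ in layer $h$, define

$$D(s)=\max_{t\le T}\ln\big(e^{\lambda(t-1)}d_t(s)\big)\ge-\Lambda,\qquad y(s)=\sqrt{\frac{D(s)+2h\Lambda+\ln T+\lambda}{T}} .$$

The start state has $y\ge\sqrt\lambda$.

Let $s'$ be in layer $h+1$. The probability $d_1(s')$ is a combination of the transition probabilities $P(s'|s,a)$ with total weight at most 1. So some pair $(s,a)$ in layer $h$ has $P(s'|s,a)\ge e^{-\Lambda}$. For this pair,

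$$d_t(s')\ge e^{-\Lambda}d_t(s)\pi_t(a|s)\ge e^{-\Lambda}|g_t(s)|.$$

The outer inequality gives $W_T(s)\le Te^{2D(s')+2\Lambda}$. By Lemma 1(b,c) with $w\ge e^{-2\Lambda}$, for $t\le T$,

$$|z_t(s)|\le B\sqrt{T\big(1+\ln T+2D(s')+4\Lambda\big)}\le\sqrt2\,BT\,y(s').$$

Since $\pi_t(a|s)\ge\frac12e^{-|z_t(s)|}$, the first inequality now gives $D(s)\le D(s')+2\Lambda+\sqrt2BTy(s')$. Equivalently,

$$y(s)^2\le y(s')^2+\sqrt2\,B\,y(s').$$

Using $\frac12+\frac{\sqrt2}3<1$, we deduce

$$y(s')\ge y(s)-B,\qquad\frac{y(s')}{3B}\ge\min\Big\{\frac12,\Big(\frac{y(s)}{3B}\Big)^2\Big\}.$$

Set $\xi=\sqrt\lambda/(3B)$, $j_0=\lfloor\xi\rfloor$ and $\nu=\min\{1/2,2\xi/3\}$. Note that $\nu\ge1/C$.

- In layers $h\le j_0+1$, the first bound gives $y\ge\frac23\sqrt\lambda$.
- In layers $h>j_0+1$, the second gives $y\ge3B\nu^{2^{h-1-j_0}}$. If such a layer exists, then $N>\xi$, so $3B\ge\sqrt\lambda/N$.

Thus $y(s)^2\ge\delta_h$ throughout layer $h$, where $\delta_h\in(0,1]$ does not depend on $T$ and

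$$\ln\frac1{\delta_h}\le\begin{cases}C,&h\le j_0+1,\\ C(\ln N+2^{h-j_0}),&h>j_0+1.\end{cases}\tag{5}$$

*Backward pass.* Use the notation of App. D.2, starting from

$$T_{N+1}=\big\lceil N(1+1/\eta)(\Lambda+\ln(1/\epsilon))\big\rceil.$$

Every $t_0\ge T_{N+1}$ satisfies $N\Lambda\le t_0$ and $\ln(1/\epsilon')\le2\min\{1,\eta\}t_0$.

Fix a state $s$ in layer $h$ that satisfies (4), and let $T\ge t_0$. By Lemma 1(b), for all $t>T$,

$$z_t(s)\ge\alpha\sum_{r=t_0}^Tq_r-Bt_0 .$$

It therefore suffices to find a $T$ with $\sum_{r=t_0}^Tq_r\ge t_0(B+2\eta)/\alpha$.

Suppose that this inequality fails. Then $\sum_{r\le T}|q_r|\le Ct_0$, so $|z_t(s)|\le Ct_0$ for $t\le T$.

The functions $\ln\pi$, $\ln(1-\pi)$ and $\ln(\pi(1-\pi))$ are 1-Lipschitz in the logit. By (1), (4) and Lemma 1(a), we get $G_r\le3e^{\lambda+BN}G_{r-1}$ for $r>t_0$. Also, $\ln W_{t_0}\le Ct_0$. Lemma 1(d) then gives

$$\ln W_T\le C(1+\eta N)t_0 .$$

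For $t_0\le t\le T$, (1) and (4) give $e^{\lambda(t-1)}d_t(s)\le4e^{|z_t(s)|}\sqrt{W_T}/\epsilon'$. For $t<t_0$, the left side is at most $e^{\lambda t_0}$. So $D(s)\le C(1+\eta N)t_0$, and the forward pass yields

$$\delta_hT\le Ty(s)^2\le C(1+\eta N)t_0+\ln T .$$

Since $\ln T\le\sqrt T$, this is false for $T=\lceil C'(1+\eta N)\delta_h^{-2}\rceil t_0$ with a large enough constant $C'$. Hence there is a valid $T_h$ with

$$T_{h+1}\le T_h\le C(1+\eta N)\,\delta_h^{-2}\,T_{h+1}.$$

*Combining the layers.* If $N\le j_0+1$, then $\eta N\le C$, and (5) gives $\ln(T_1/T_{N+1})\le CN$. Otherwise $N>\xi$, and

$$\ln(T_1/T_{N+1})\le C(N\ln N+2^{N-j_0})\le C\,2^{N-\xi/2}.$$

Since $\xi/2=c/\eta$ for a constant $c>0$, the theorem follows. ∎

## E Lower Bound

Let $N'=N-12$. The hypothesis of Theorem 4 lets us assume $N'\ge1$. If all iterates are trapped, there is nothing to prove. Otherwise, let $\theta_{T+1}$ be the first iterate that is not trapped. It suffices to bound $T$ from below.

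Define $u_h$ by (2), so that $u_0(t)=e^{\lambda(t-1)}$ and $u_h(1)=1$. We first reduce the dynamics to two inequalities.

*Drift.* Let $1\le h\le N'$ and $t\le T$. By Lemma 2, $g_t(h)<0$, and $G_t(h)/G_1(h)$ is within a factor $C_0$ of $u_h(t)$. Apply Lemma 1(a), and note that $\frac{d\ln\pi}{dz}=1-\pi\ge\frac12$ for $z\le0$. This gives

$$\pi_{t+1}(h)\le\pi_t(h)\exp\Bigg(-\frac{\kappa\,u_h(t)}{\sqrt{\sum_{r\le t}u_h(r)^2}}\Bigg),\qquad\kappa:=\min\Big\{1,\frac\alpha{2C_0^2}\Big\}.\tag{6}$$

*Escape.* Some state $h<N$ has $z_{T+1}(h)>0$. By (6), it satisfies $h>N'$. Since $g_1(h)<0$, Lemma 1(b) gives

$$z_{T+1}(h)\le-\alpha+B\sum_{t=2}^T\frac{|G_t(h)|}{|G_1(h)|}.\tag{7}$$

By Lemma 2, each summand is at most $C_0u_h(t)\le C_0u_{N'}(t)$. Hence

$$\sum_{t=2}^Tu_{N'}(t)\ge e_0:=\frac\alpha{BC_0}.\tag{8}$$

The constant $e_0$ does not depend on $\eta$. Define

$$j_1=\lceil9e^\lambda/\kappa\rceil,\qquad j_2=\lceil9/(\kappa\sqrt{e_0})\rceil .$$

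Both are $O(1+1/\eta)$, with constants depending only on $\beta_1$ and $\beta_2$.

### E.1 Helper Lemmas

**Lemma 3.** If positive numbers satisfy $X_{j+1}^2\ge X_j^2(1+X_j/2)$, then $X_j>3$ for $j\ge9/X_0$.

**Proof.** The sequence is increasing. By convexity, $(1+x/2)^{-1/2}\le1-x/9$ on $[0,3]$. So $X_j\le3$ implies $0<1/X_j\le1/X_0-j/9$. ∎

**Lemma 4 (Squaring).** Let $j_1\le n\le N'$. If $u_n(t)>1$ for some $t\le T$, then $T\ge2^{2^{n-j_1}}$.

**Proof.** Take the first such $t$, so $t\ge2$. For $0\le h\le n$ and $r<t$, set

$$y_h(r)=\frac{u_h(r)}{u_h(t)},\qquad L_h=\sum_{r<t}y_h(r)^2 .$$

For $h\ge1$, (2) and (6) give $y_{h-1}(r)=y_h(r)\,\pi_t(h)/\pi_r(h)\le y_h(r)$. Since $y_n(r)\le1$, we have $y_h(r)\le1$ for every $h\le n$. In particular, $L_n\le T$.

Fix $1\le h\le n$. For every $r<t$,

$$\frac{u_h(r)}{\sqrt{\sum_{r'\le r}u_h(r')^2}}\ge\frac{y_h(r)}{\sqrt{L_h}}\ge\frac{y_h(r)^2}{\sqrt{L_h}}.$$

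Put $\sigma_r=\sum_{r'=r}^{t-1}y_h(r')^2$, so that $\sigma_1=L_h$ and $\sigma_t=0$. Applying (6) at times $r,\dots,t-1$ gives

$$y_{h-1}(r)\le y_h(r)\,e^{-\kappa\sigma_r/\sqrt{L_h}}.$$

Square this and sum over $r$. With $X_h=\kappa\sqrt{L_h}$,

$$L_{h-1}\le\sum_{r<t}(\sigma_r-\sigma_{r+1})e^{-2\kappa\sigma_r/\sqrt{L_h}}\le\int_0^{L_h}e^{-2\kappa\sigma/\sqrt{L_h}}\,d\sigma=L_h\frac{1-e^{-2X_h}}{2X_h}\le\frac{L_h}{1+X_h}.$$

The last step uses $e^{-2x}\ge(1-x)/(1+x)$ for $x\ge0$. We have shown that

$$X_h^2\ge X_{h-1}^2(1+X_h).$$

This implies $X_h\ge X_{h-1}$, and therefore the hypothesis of Lemma 3. It also implies $X_h\ge X_{h-1}^2$.

Since $X_0\ge\kappa y_0(t-1)=\kappa e^{-\lambda}$, Lemma 3 gives $X_{j_1}>3$. Repeated squaring gives $X_n\ge3^{2^{n-j_1}}$. Finally, $T\ge L_n\ge X_n^2$ because $\kappa\le1$. ∎

**Lemma 5 (Exponentiation).** Let $0\le n\le N'-j_2$. If $u_n(t)\le1$ for all $t\le T$, then $T\ge\mathrm{tow}(N'-j_2-n)$.

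**Proof.** Let $E_h=\sum_{t=2}^Tu_h(t)$. Fix $n<h\le N'$ and write $S_t=\sum_{r\le t}u_h(r)$.

Since $u_h\le u_n\le1$, we have $\sum_{r'\le r}u_h(r')^2\le S_{t-1}$ for $r<t\le T$. Applying (6) at times $1,\dots,t-1$ therefore gives $2\pi_t(h)\le e^{-\kappa\sqrt{S_{t-1}}}$. Consequently,

$$E_{h-1}=\sum_{t=2}^T\frac{u_h(t)}{2\pi_t(h)}\ge\sum_{t=2}^Tu_h(t)\,e^{\kappa\sqrt{S_{t-1}}}\ge\int_0^{E_h}e^{\kappa\sqrt\sigma}\,d\sigma .$$

For the last step, the $t$-th term dominates the integral over $[S_{t-1}-1,S_t-1]$, because $S_t-1\le S_{t-1}$.

With $Y_h=\kappa\sqrt{E_h}$, this reads

$$Y_{h-1}^2\ge\int_0^{Y_h^2}e^{\sqrt\sigma}\,d\sigma=2(Y_h-1)e^{Y_h}+2 .$$

The integral is at least $Y_h^2(1+2Y_h/3)$, and $Y_{N'}\ge\kappa\sqrt{e_0}$ by (8). Applying Lemma 3 to $Y_{N'},Y_{N'-1},\dots$ gives $Y_{N'-j_2}>3$.

Once $Y_h\ge3$, the same display gives $Y_{h-1}/2\ge e^{Y_h/2}$. So $Y_n/2\ge\mathrm{tow}(N'-j_2-n)$. Finally, $T\ge E_n\ge Y_n^2$. ∎

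### E.2 Proof of Theorem 4

Let $n=N'-j_2-\log^*N-2$. Choose $C$ so that $14+j_1+j_2\le C(1+1/\eta)$ for all $\eta>0$. Then $n-j_1\ge\ell\ge0$.

If $u_n(t)>1$ for some $t\le T$, Lemma 4 gives $T\ge2^{2^\ell}$. Otherwise, Lemma 5 gives

$$T\ge\mathrm{tow}(\log^*N+2)\ge2^{2^N}.$$

In both cases, every iterate with $t\le2^{2^\ell}$ is trapped, and so has $f(\theta_t)>1/8$. ∎

### E.3 Proof of Corollary 1

Set $\lambda=0$, so that $G_t=g_t$. The derivation of (6) and (8) used the algorithm only through the second claim of Lemma 1(a) and through (7). We check both for each method.

**AdaGrad** updates each coordinate by $\eta q_t$. Both properties hold with $\alpha=\eta$ and $B=2\eta$.

**AMSGrad** updates each coordinate by $\eta m_t/\sqrt{\hat v_t}$, where $\hat v_t=\max_{r\le t}v_r$. We have

$$(1-\beta_2)g_1^2\le\hat v_t\le\sum_{r\le t}g_r^2 .$$

The upper bound gives the second claim of Lemma 1(a), with $\alpha=\eta(1-\beta_1)$. By the lower bound, each $g_r$ with $r\ge2$ contributes at most $B|g_r|/|g_1|$ to a logit over the whole run, where $B=2\eta/\sqrt{1-\beta_2}$. A negative $g_1$ contributes at most $-\alpha$. This gives (7).

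Since $u_0\equiv1$, Lemma 5 applies with $n=0$ and gives $T\ge\mathrm{tow}(N-12-j_2)$. ∎
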